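\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Np}{\mathcal{N}_p}
\newcommand{\kb}{\bar\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Lorentzian equilibria and firing rate equations\\ for binary interactions in spiking neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Boltzmann-type model of a network of brain regions. Neurons spike through a quadratic nonlinearity, with threshold at infinity, and exchange a fixed fraction of their potential difference in binary interactions. The Lorentzian distributions act as the Maxwellians of this model, with the mean potential and the firing rate as collision invariants. Two results follow. The first is an H-theorem for identical quadratic integrate-and-fire neurons with a common input and smooth initial data. If the directed graph of the regions has a root, and this root fires, all regions converge exponentially to one moving Lorentzian, however rare the interactions are. The second is a hydrodynamic limit for frequent interactions inside the regions. It allows a smooth bounded perturbation of the neuron dynamics, a recovery variable with finitely many states, and any positive kernel on finitely many degrees of connection. For smooth positive data we obtain a closed network system of Montbri\'o--Paz\'o--Roxin type, on bounded intervals of its existence, with a first order error after an initial layer. Neither result requires Lorentzian heterogeneity or Cauchy noise.
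\end{abstract}

\section{Introduction}\label{sec:intro}
Large-scale models of brain activity assign a few variables to each region and couple the regions along a graph. They are the usual setting for the study of rhythms and synchronization. Deriving them from single neurons is a closure problem, and the obstacle is the action potential itself: a spike is a nonlinear event, so the average potential of a region does not determine its own evolution.

Kinetic theory offers one route to such a derivation. Conte, Groppi and Tosin \cite{CGT} describe each region by a Boltzmann-type equation, in which pairs of neurons exchange potential at a rate depending on their regions and, through a kernel $G$, on their degrees of connection. For an affine interaction rule and $G=1$ they obtain a linear system coupled by the graph Laplacian. Bisi, Conte and Groppi \cite{BCG} treat the same rule with heterogeneous regions and with $G(c,c_*)=c_*$. Nonlinear rules and general kernels, for which the moment equations do not close, are left open in \cite{CGT}, and no graph-independent stability statement is reached there for directed networks. For nonlinear neurons with a Vlasov-type coupling, a rigorous closure is known when strong local interactions concentrate the potentials at one value \cite{CFF}. The neurons at a given place then share their potential, and no firing rate appears in the limit.

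A second route starts from quadratic integrate-and-fire (QIF) neurons, the normal form of type I excitability \cite{EK}. Building on the reduction of Ott and Antonsen \cite{OA}, see also \cite{LBS}, Montbri\'o, Paz\'o and Roxin \cite{MPR} showed that Lorentzian distributions of the potential give exact equations for the mean potential $V$ and the firing rate $r$,
\begin{equation}\label{eq:MPR}
\dot V=V^2-\pi^2r^2+I(t)+Jr,\qquad \dot r=\frac{\Delta}{\pi}+2Vr .
\end{equation}
The Lorentzians are known to attract other distributions when the neurons have Lorentzian currents or Cauchy noise of width $\Delta>0$ \cite{PCP}. For identical neurons without noise, the constants of motion of Watanabe and Strogatz \cite{WS,MMS} preserve the initial deviation from a Lorentzian. For other kinds of noise one resorts to expansions around the Lorentzian \cite{GVT}.

In this paper we join the two routes. A weighted average of two independent Lorentzian variables is Lorentzian, so these distributions are equilibria of the binary exchange of potential. Their heavy tails make them easy to discard in a linear model. In a spiking population, however, a tail of order $v^{-2}$ is precisely the flux of neurons through the spike. The firing rate thus becomes a collision invariant, and \eqref{eq:MPR} becomes the Euler system of a Boltzmann-type equation. We keep the collision kernel of \cite{CGT}, let the neurons evolve by a nonlinear flow between interactions, and let an interaction transfer a fraction $\kappa\in(0,1)$ of the potential difference.

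We prove two theorems. Theorem~\ref{th:H} concerns identical QIF neurons with a common, arbitrary, continuous input and smooth data. If the directed graph has a root which fires, all regions converge exponentially to the same Lorentzian solution, in uniform relative error. There is no smallness condition on the data and no threshold on the interaction rates. Theorem~\ref{th:hydro} is a hydrodynamic limit for smooth positive data, on bounded intervals where the limit system has a solution. It covers nonidentical neurons with a smooth bounded additional nonlinearity and a finite-state recovery variable, and every positive kernel on finitely many degrees. In this generality the Lorentzians are not invariant under the neuron dynamics, and it is the interactions that impose them. To our knowledge, firing rate equations of the type \eqref{eq:MPR} have not been obtained before as a hydrodynamic limit.

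The proofs write the distribution of the potential as a positive mixture of Lorentzians, that is, as a measure on the hyperbolic half-plane. Several ingredients are known. The exchange rule is that of the one-dimensional inelastic Maxwell model \cite{BK}, and Cauchy equilibria of such equations appear in \cite{BLM}. The M\"obius and hyperbolic structure of the collisionless dynamics is developed in \cite{MMS,CEM,BT}. Representations of positive continuous functions by Poisson kernels are studied in \cite{HL}, and the Fourier distance of Section~\ref{sec:macro} comes from \cite{GTW}. The new tool is a measure of regularity, defined through these mixtures, which collisions do not increase and which any smooth flow increases at a bounded rate.

Section~\ref{sec:model} presents the model, first in one region and then on a graph. Section~\ref{sec:lift} studies the microscopic rule on mixtures of Lorentzians. Section~\ref{sec:stab} deals with equilibria and their global stability. Section~\ref{sec:macro} derives the macroscopic equations and gives examples, and Section~\ref{sec:disc} discusses the scope of the results.

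\section{Model set up}\label{sec:model}
The membrane potential $v$ takes values in the circle $\T=\RR\cup\{\infty\}$, with angle $\theta$ given by $v=\tan(\theta/2)$. A spike is a passage through $\infty$. \emph{Smooth} means $C^\infty$ in $\theta$, and \emph{positive} means strictly positive on all of $\T$. Densities are taken with respect to
\[
dm=\frac{d\theta}{2\pi}=\frac{dv}{\pi(1+v^2)},
\]
and we write $\av f=\int f\,dm$ and $\hat f(\xi)=\int e^{\ii\xi v}f\,dm$ for $\xi\ge0$. If $\dot v\sim v^2$ at infinity, the flux through $\infty$, namely the firing rate, is $r=f(\infty)/\pi$. We combine it with the mean potential $V$ into
\[
Z(f):=V+\ii\pi r=\mathrm{p.v.}\!\int vf\,dm+\ii f(\infty).
\]
The principal value equals $\frac1{2\pi}\int_0^\pi\tan(\theta/2)\,(f(\theta)-f(-\theta))\,d\theta$, so $Z$ is continuous on $C^1(\T)$.

Let $\HH$ be the upper half-plane. The Lorentzian with parameter $z=x+\ii y\in\HH$ has density
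\begin{equation}\label{eq:P}
P_z=\frac{y\,(1+v^2)}{(v-x)^2+y^2}=\frac{1-|u|^2}{|e^{\ii\theta}-u|^2},\qquad u=\frac{1+\ii z}{1-\ii z}.
\end{equation}
It satisfies $P_\ii=1$, $Z(P_z)=z$ and $\hat P_z(\xi)=e^{\ii\xi z}$. Since $P_zm$ is the harmonic measure seen from $z$, a M\"obius automorphism $M$ of $\HH$ carries it to $P_{Mz}m$. We write $\tilde b(z)=\av{bP_z}$ for the harmonic extension of a function $b$ on $\T$.

\subsection{Spatially homogeneous case}
Consider one region of identical QIF neurons, $\dot v=v^2-\gamma v+I(t)$. A neuron which meets a partner with potential $v_*$ jumps to
\begin{equation}\label{eq:rule}
v'=v+\kappa(v_*-v)=\kb v+\kappa v_*,\qquad 0<\kappa<1,\quad \kb:=1-\kappa .
\end{equation}
The gain operator $Q$ is defined by
\[
\av{\phi\,Q(f,g)}=\iint\phi(\kb v+\kappa v_*)f(v)g(v_*)\,dm(v)\,dm(v_*)
\]
for bounded $\phi$. If $A$ is the angular velocity of a neuron and $\nu$ the interaction rate, the kinetic equation is $\partial_tf+\partial_\theta(Af)=\nu(Q(f,f)-f)$. The Fourier transform of $Q(f,g)$ is $\hat f(\kb\xi)\hat g(\kappa\xi)$, whence
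\begin{equation}\label{eq:QP}
Q(P_z,P_{z_*})=P_{\kb z+\kappa z_*}.
\end{equation}
In particular $Q(1,1)=1$, so $Q$ has norm one on $L^\infty$ as well as on $L^1$. The flow of a real Riccati equation consists of M\"obius automorphisms of $\HH$. Therefore $P_{z(t)}$ is an exact solution, for every $\nu$, whenever
\begin{equation}\label{eq:ric}
\dot z=z^2-\gamma z+I(t),\qquad z(0)\in\HH.
\end{equation}

\subsection{Spatially inhomogeneous case}
A neuron now has a region $i\in\{1,\dots,N\}$, a fixed degree of connection $c$, and a recovery variable $w$. We call $\alpha=(i,c)$ its class. Following \cite{CGT}, a neuron of class $\alpha$ performs the jump \eqref{eq:rule} with a partner of class $\beta=(j,c_*)$ at rate
\[
a_{\alpha\beta}=B_{ij}\,G(c,c_*)\,g_j(c_*),\qquad\text{and we set}\quad \nu_\alpha=\sum_\beta a_{\alpha\beta}.
\]
Here $B$ is the adjacency matrix of the regions and $g_j$ is the probability distribution of the degrees in region $j$. Between jumps,
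\begin{equation}\label{eq:flow}
\dot v=v^2-\gamma_{\alpha w}v+b_{\alpha w}(v)+I_i(t),
\end{equation}
that is, $\dot\theta=A_{\alpha w}:=1-\cos\theta-\gamma_{\alpha w}\sin\theta+(1+\cos\theta)(b_{\alpha w}+I_i)$. The recovery variable, for instance the fraction of open potassium channels, switches from $w$ to $w'$ at rate $q_{ww'}(v)$. We also allow noise: at unit rate the potential receives a kick $X+\Delta Y$, with $Y$ a standard Cauchy variable independent of $X$. We denote by $K$ the action of one kick on densities, so that $KP_z=\mathbb{E}\,P_{z+X+\ii\Delta}$.

\begin{assum}\label{as}
The variables $c$ and $w$ range over finite sets. We have $G>0$, $g_j>0$, $B_{ii}>0$ and $B_{ij}\ge0$, with no symmetry required. The $\gamma_{\alpha w}$ are real numbers and the $b_{\alpha w}$ are smooth real functions on $\T$. Each $q_{ww'}$ is either smooth and positive or identically zero. The real variable $X$ is centered and has finite moments of all orders, and $\Delta\ge0$. The choice $X=0$, $\Delta=0$ is allowed.
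\end{assum}

\noindent This assumption is in force throughout. Let $f_{\alpha w}$ be the density of the neurons of class $\alpha$ in state $w$, normalized so that $f_\alpha=\sum_wf_{\alpha w}$ has mass one. The network system is
\begin{equation}\label{eq:kin}
\partial_tf_{\alpha w}+\partial_\theta(A_{\alpha w}f_{\alpha w})
=\sum_\beta a_{\alpha\beta}\big(Q(f_{\alpha w},f_\beta)-f_{\alpha w}\big)
+\sum_{w'}\big(q_{w'w}f_{\alpha w'}-q_{ww'}f_{\alpha w}\big)+Kf_{\alpha w}-f_{\alpha w}.
\end{equation}
Let $U_{\alpha w}(t,s)$ be the propagator of $\partial_tf+\partial_\theta(A_{\alpha w}f)+(1+\sum_{w'}q_{ww'})f=0$. Solutions are understood in the mild sense,
\begin{equation}\label{eq:duh}
\begin{split}
f_{\alpha w}(t)={}&e^{-\nu_\alpha t}U_{\alpha w}(t,0)f^0_{\alpha w}\\
&+\int_0^te^{-\nu_\alpha(t-s)}U_{\alpha w}(t,s)\Big[\sum_\beta a_{\alpha\beta}Q(f_{\alpha w},f_\beta)+\sum_{w'}q_{w'w}f_{\alpha w'}+Kf_{\alpha w}\Big](s)\,ds .
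\end{split}
\end{equation}
For prescribed continuous inputs $I_i$ and nonnegative data, contraction gives a unique local solution in $L^1$, which is nonnegative. The masses obey $\frac{d}{dt}\av{f_\alpha}=\sum_\beta a_{\alpha\beta}\av{f_\alpha}(\av{f_\beta}-1)$, so they stay equal to one and the solution is global. Since \eqref{eq:duh} is monotone, the Picard iterates started from zero increase to the solution.

\section{Microscopic rule on mixtures of Lorentzians}\label{sec:lift}
A \emph{lift} of a nonnegative $f\in L^1$ is a nonnegative measure $\mu$ on $\HH$ such that $f=\int P_z\,\mu(dz)$. Its mass is $\av f$. With $u$ as in \eqref{eq:P}, put $\delta=1-|u|$ and
\[
R(z)=\frac1{1-|u|^2}=\frac{|z+\ii|^2}{4\im z}.
\]
The function $R\ge1$ is convex in $z$ and has compact sublevel sets. Moreover $1/(2\delta)\le R\le1/\delta$ and $|z|\le4R$. Differentiation of \eqref{eq:P} gives
\begin{equation}\label{eq:dP}
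P_z\le 4R(z),\qquad |\partial_\theta^jP_z|\le C_j|e^{\ii\theta}-u|^{-j}P_z\le C_j\delta^{-j}P_z .
\end{equation}
For an integer $p\ge1$ we define
\[
\Np(f)=\inf\Big\{\int R^p\,d\mu:\ \mu\text{ is a lift of }f\Big\},
\]
with the value $+\infty$ if there is no lift. Constants in this section may depend on $p$.

\begin{lemma}\label{lem:N}
The functional $\Np$ is sublinear and lower semicontinuous on $L^1$. For $f,g\ge0$ we have $\|f\|_{C^{p-1}}\le C\Np(f)$, $\Np(Kf)\le C\Np(f)$, and
\begin{equation}\label{eq:NQ}
\Np(Q(f,g))\le\kb\,\Np(f)\av g+\kappa\,\av f\,\Np(g).
\end{equation}
\end{lemma}
\begin{proof}
Sublinearity is clear. If $f_n\to f$ in $L^1$ and the lifts $\mu_n$ have bounded $\int R^pd\mu_n$, they are tight. Any weak limit lifts $f$, because $\tilde\phi$ is bounded and continuous for $\phi\in C(\T)$, and lower semicontinuity follows. The $C^{p-1}$ bound comes from \eqref{eq:dP}. The bound on $K$ comes from $R(z+\zeta)\le(1+|\zeta|)^2R(z)$ for $\im\zeta\ge0$. By \eqref{eq:QP}, the image of a product of lifts under $(z,z_*)\mapsto\kb z+\kappa z_*$ lifts $Q(f,g)$. The convexity of $R^p$ then gives \eqref{eq:NQ}.
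\end{proof}

Being a supremum of continuous linear functionals, $\Np$ satisfies $\Np(\int f_s\,ds)\le\int\Np(f_s)\,ds$, and likewise for integrals against any nonnegative measure. The next lemma constructs lifts. With $z=\ii$, it shows that $\Np$ is finite on every smooth positive function.

\begin{lemma}\label{lem:lift}
For every $L\ge1$ there is $C$ with the following property. If $z\in\HH$ and $f$ is smooth, with
\[
f\ge L^{-1}P_z,\qquad|\partial_\theta^jf|\le L\delta^{-j}P_z\quad(0\le j\le2p),
\]
then $\Np(f)\le CR(z)^p$.
\end{lemma}
\begin{proof}
Write $P^u$ for $P_z$ and set $n=2p$. Let $\Lambda=(-\partial_\theta^2)^{1/2}$ and let $S_t=e^{-t\Lambda}$ be the Poisson semigroup. It preserves positivity and $S_tP^u=P^{e^{-t}u}$. For $|t|\le\delta/4$ we have $|e^{-t}u-u|\le\delta/2$, hence $P^{e^{-t}u}\le CP^u$. If $g\ge0$, then $S_tg$ is a mixture of the kernels $P^{u'}$ with $|u'|=e^{-t}$, so that
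\begin{equation}\label{eq:St}
\Np(S_tg)\le Ct^{-p}\av g,\qquad 0<t\le1 .
\end{equation}

We first claim that $|\Lambda^jf|\le C\delta^{-j}P^u$ for $j\le n$. For even $j$ this is the hypothesis. For odd $j$ it follows from the even case and the identity
\[
\tau\Lambda g=g-S_\tau g+\int_0^\tau(\tau-t)S_t\Lambda^2g\,dt ,
\]
applied to $g=\Lambda^{j-1}f$ with $\tau=\delta/4$.

Let $s=\sigma\delta$ with $0<\sigma\le1/4$. Taylor's formula for $t\mapsto S_tf$ at the point $s$, evaluated at $0$, reads
\[
f=S_s\sum_{j<n}\frac{s^j}{j!}\Lambda^jf+\int_0^s\frac{t^{n-1}}{(n-1)!}S_t\Lambda^nf\,dt .
\]
The function $g_1=\Lambda^nf+L\delta^{-n}P^u$ is nonnegative and has mass $L\delta^{-n}$. Since $S_tP^u=S_sP^{e^{s-t}u}$, we obtain
\[
f=S_sg_0+\int_0^s\frac{t^{n-1}}{(n-1)!}S_tg_1\,dt,\qquad
g_0=\sum_{j<n}\frac{s^j}{j!}\Lambda^jf-L\delta^{-n}\int_0^s\frac{t^{n-1}}{(n-1)!}P^{e^{s-t}u}\,dt .
\]
By the claim, $|g_0-f|\le C\sigma P^u$. Fix $\sigma$, depending only on $L$ and $p$, so that $C\sigma\le L^{-1}$. Then $g_0\ge0$ and $\av{g_0}\le C$. By \eqref{eq:St},
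\[
\Np(f)\le Cs^{-p}+C\delta^{-n}\int_0^st^{n-1-p}\,dt\le C\delta^{-p}.\qedhere
\]
\end{proof}

A flow which is not of Riccati type does not preserve the Lorentzians. It nevertheless changes $\Np$ only at a bounded rate, uniformly over Lorentzians of all widths.

\begin{lemma}\label{lem:flow}
There are $\eta_0,C>0$ such that, if $\psi,\chi$ are smooth and $\|\psi\|_{C^{2p}}+\|\chi-1\|_{C^{2p}}\le\eta\le\eta_0$, then
\[
\Np\big(\chi\cdot f\circ(\mathrm{id}+\psi)\big)\le(1+C\eta)\,\Np(f).
\]
\end{lemma}
\begin{proof}
It suffices to treat $f=P=P^u$, with $u=|u|e^{\ii\theta_0}$. Choose $\theta_1$ with $\theta_1+\psi(\theta_1)=\theta_0$. Replacing $u$ by $|u|e^{\ii\theta_1}$ and $\psi$ by $\psi-\psi(\theta_1)$ changes neither $R$ nor the function $P\circ(\mathrm{id}+\psi)$. We may thus assume $\psi(\theta_0)=0$, at the price of doubling $\eta$.

Put $D(\theta)=|e^{\ii\theta}-u|$. We have $D\le2$ and $|\theta-\theta_0|\le CD$ for $|\theta-\theta_0|\le\pi$. Hence $|\partial_\theta^j\psi|\le C\eta D^{1-j}$ for $0\le j\le2p$. For small $\eta_0$ it follows that $D(\theta+s\psi(\theta))\ge D(\theta)/2$ when $0\le s\le1$. Now differentiate
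\[
P(\theta+\psi(\theta))-P(\theta)=\psi(\theta)\int_0^1P'(\theta+s\psi(\theta))\,ds
\]
and use \eqref{eq:dP}. We find that $F=\chi\cdot P\circ(\mathrm{id}+\psi)-P$ satisfies $|\partial_\theta^jF|\le C_1\eta\,\delta^{-j}P$ for $0\le j\le2p$, with $C_1$ independent of $u$. Assume $2C_1\eta_0\le1$ and write
\[
P+F=(1-2C_1\eta)P+2C_1\eta\Big(P+\frac{F}{2C_1\eta}\Big).
\]
Lemma~\ref{lem:lift} applies to the last bracket, with $L$ depending only on $p$. Thus $\Np(P+F)\le(1+C\eta)R^p$.
\end{proof}

We shall also need some formulas for smooth functions of either sign.

\begin{lemma}\label{lem:calc}
Let $f,g$ be smooth real functions. Then $\|Q(f,g)\|_{C^{p-1}}\le C\|f\|_{C^{2p}}\|g\|_{C^{2p}}$, $\|Kf\|_{C^{p-1}}\le C\|f\|_{C^{2p}}$, and
\begin{equation}\label{eq:ZQ}
Z(Q(f,g))=\kb Z(f)\av g+\kappa\av fZ(g),\qquad Z(Kf)=Z(f)+\ii\Delta\av f .
\end{equation}
The function $\hat f$ belongs to $C^2([0,\infty))$, with
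\begin{equation}\label{eq:taylor}
|\hat f(\xi)-\av f|\le C\xi\|f\|_{C^4},\qquad|\hat f(\xi)-\av f-\ii\xi Z(f)|\le C\xi^2\|f\|_{C^4}.
\end{equation}
If $A$ is the angular velocity of $\dot v=v^2-\gamma v+b(v)+I$, with $b$ smooth, then
\begin{equation}\label{eq:ZA}
Z(-\partial_\theta(Af))=-\hat f''(0)-\gamma Z(f)+\av{bf}+I\av f .
\end{equation}
\end{lemma}
\begin{proof}
If $\|f\|_{C^{2p}}\le1$, apply Lemma~\ref{lem:lift} with $z=\ii$ to both terms of $f=(f+2)-2$. By homogeneity, every smooth $f$ has a signed lift $\mu$ with $\int R^pd|\mu|\le C\|f\|_{C^{2p}}$. The first two bounds then follow from Lemma~\ref{lem:N}. For $p\ge2$ we have $Z(f)=\int z\,d\mu$ and $\hat f(\xi)=\int e^{\ii\xi z}d\mu$. These give \eqref{eq:ZQ} and, since $|z|\le4R$ and $|e^{\ii\xi z}|\le1$, also \eqref{eq:taylor}.

For $b=0$ and $f=P_z$, both sides of \eqref{eq:ZA} equal $z^2-\gamma z+I$, by \eqref{eq:ric}. Integration against a signed lift with $p=3$ gives the formula for all $f$. The contribution of $b$ to $-\partial_\theta(Af)$ is a smooth function of mean zero with Fourier transform $\ii\xi\,\widehat{bf}(\xi)$. By \eqref{eq:taylor}, the value of $Z$ on it is $\av{bf}$.
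\end{proof}

These lemmas yield bounds which do not depend on the interaction rates.

\begin{proposition}\label{prop:reg}
Let the data $f^0_{\alpha w}$ be smooth and positive, and let the inputs be continuous with $|I_i|\le I_*$. For every $p$, the solution of \eqref{eq:kin} satisfies
\[
\max_\alpha\sum_w\Np(f_{\alpha w}(t))\le e^{2Ct}\max_\alpha\sum_w\Np(f^0_{\alpha w})<\infty ,
\]
where $C$ is independent of the rates $a_{\alpha\beta}$ and depends on the inputs only through $I_*$. The solution is of class $C^1$ in time with values in every $C^n(\T)$.
\end{proposition}
\begin{proof}
For small $t-s$, the operator $U_{\alpha w}(t,s)$ has the form considered in Lemma~\ref{lem:flow}, with $\eta\le C(t-s)$. By composition, $\Np(U_{\alpha w}(t,s)f)\le e^{C(t-s)}\Np(f)$ for all $s\le t$. Writing $q=(q^{1/k})^k$ with $k$ large, the same lemma gives $\Np(qf)\le C\Np(f)$ for every smooth positive $q$.

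Let $Y^{(k)}_\alpha=\sum_w\Np(f^{(k)}_{\alpha w})$, where $f^{(k)}$ is the $k$-th Picard iterate, and let $Y_0=\max_\alpha\sum_w\Np(f^0_{\alpha w})$. The iterates have mass at most one in each class. Hence \eqref{eq:duh} and Lemma~\ref{lem:N} give
\[
Y^{(k+1)}_\alpha(t)\le e^{(C-\nu_\alpha)t}Y_0+(C+\nu_\alpha)\int_0^te^{(C-\nu_\alpha)(t-s)}\max_\beta Y^{(k)}_\beta(s)\,ds .
\]
If the maximum is replaced by $Y_0e^{2Cs}$, the right-hand side equals $Y_0e^{2Ct}$. The bound follows by induction and lower semicontinuity. The solution is therefore locally bounded in every $C^n$ and continuous in $L^1$, hence continuous in every $C^n$. The equation and Lemma~\ref{lem:calc} give the last claim.
\end{proof}

\section{Equilibria and global stability}\label{sec:stab}
By \eqref{eq:ZQ}, the mean potential and the firing rate are collision invariants, and they determine the equilibria. Indeed, let $f$ be a smooth probability density with $Q(f,f)=f$. By \eqref{eq:taylor}, the quantity $\ell=\sup_{\xi>0}\xi^{-2}|\hat f(\xi)-e^{\ii\xi Z(f)}|$ is finite. The identity $\hat f(\xi)=\hat f(\kb\xi)\hat f(\kappa\xi)$ gives $\ell\le(\kb^2+\kappa^2)\ell$. Thus $\ell=0$ and $f=P_{Z(f)}$.

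We now turn to the full dynamics at fixed interaction rates. Draw an arc $i\to j$ when $B_{ij}>0$, that is, when region $i$ is influenced by region $j$. A \emph{root} is a region which can be reached from every region along arcs.

\begin{theorem}\label{th:H}
Consider identical QIF neurons: there is one state $w$, there are no kicks, $b=0$, $\gamma_{\alpha w}=\gamma$, and $I_i=I$ is any continuous function on $[0,\infty)$. Let the $f^0_\alpha$ be smooth probability densities. Assume that the graph has a root whose firing rate is nonzero at some time $t_0\ge0$. Then there are a solution $z(t)\in\HH$ of \eqref{eq:ric} and $C,\lambda>0$ such that, for every class $\alpha$ and all $t\ge0$,
\begin{equation}\label{eq:conv}
\Big\|\frac{f_\alpha(t)}{P_{z(t)}}-1\Big\|_\infty+\frac{|Z(f_\alpha(t))-z(t)|}{\im z(t)}\le Ce^{-\lambda t}.
\end{equation}
For positive data, $C$ and $\lambda$ do not depend on $I$. If the graph has no root, \eqref{eq:conv} fails for some Lorentzian data.
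\end{theorem}

The firing condition holds for positive data. It holds for all smooth data if $\inf I>\gamma^2/4$, since every characteristic then reaches $\infty$. In that case even potentials initially confined to $[0,1]$ become Lorentzian. Without interactions, $f_\alpha/P_{z(t)}$ is merely transported, and the first term of \eqref{eq:conv} is constant in time. Since $I$ is arbitrary, the theorem also applies to global solutions whose common continuous input is produced by feedback.

Let $d$ be the hyperbolic distance on $\HH$, and set
\[
h(z,\zeta)=\cosh d(z,\zeta)-1=\frac{|z-\zeta|^2}{2\im z\,\im\zeta},\qquad\varphi=h+h^2 .
\]
The function $\varphi$ is comparable to $d^2$ for bounded $d$, and to $e^{2d}$ for $d\ge1$. Consequently
\begin{equation}\label{eq:tri}
\varphi(z,z'')\le C_L\big(\varphi(z,z')+\varphi(z',z'')\big)\qquad\text{whenever } d(z',z'')\le L .
\end{equation}
The role of the entropy production is played by
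\[
\mathcal D_\zeta(z,z_*)=\kb\varphi(z,\zeta)+\kappa\varphi(z_*,\zeta)-\varphi(\kb z+\kappa z_*,\zeta).
\]

\begin{lemma}\label{lem:diss}
We have $\mathcal D_\zeta\ge0$. For every $L$ there is $c_L>0$ such that $\mathcal D_\zeta(z,z_*)\ge c_L\varphi(z,z_*)$ for all $z,z_*,\zeta\in\HH$ with $\varphi(z_*,\zeta)\le L$.
\end{lemma}
\begin{proof}
Increasing real affine maps preserve $d$ and commute with averages, so we may take $\zeta=\ii$. The function $h(z):=h(z,\ii)=\frac{x^2+1}{2y}+\frac y2-1$ has $h_{xx}=1/y$ and Hessian determinant $y^{-4}$. It is therefore uniformly convex on its sublevel sets, which are compact discs. Since $h\ge0$ is convex, the contribution of $h^2$ to $\mathcal D_\ii$ is at least $\kappa\kb(h(z)-h(z_*))^2$. In particular $\mathcal D_\ii\ge0$. Now let $h(z_*)\le L$. If $h(z)\le2L+1$, uniform convexity gives $\mathcal D_\ii\ge c|z-z_*|^2\ge c'\varphi(z,z_*)$. Otherwise $\mathcal D_\ii\ge\kappa\kb h(z)^2/4$, while $\varphi(z,z_*)\le Ch(z)^2$ by \eqref{eq:tri}.
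\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:H}]
Let $M_t$ be the flow of \eqref{eq:ric}, which acts by hyperbolic isometries. For measures on $\HH$, let $Q(\mu,\mu_*)$ be the image of $\mu\otimes\mu_*$ under $(z,z_*)\mapsto\kb z+\kappa z_*$. Consider the lifted equation
\begin{equation}\label{eq:lifted}
\mu_\alpha(t)=e^{-\nu_\alpha t}(M_t)_\#\mu^0_\alpha+\sum_\beta a_{\alpha\beta}\int_0^te^{-\nu_\alpha(t-s)}(M_tM_s^{-1})_\#Q(\mu_\alpha(s),\mu_\beta(s))\,ds .
\end{equation}
Its Picard iterates converge in total variation on any bounded interval where they stay bounded. If $\mu^0_\alpha$ is a possibly signed lift of $f_\alpha^0$, then $\mu_\alpha(t)$ lifts $f_\alpha(t)$, by \eqref{eq:QP} and uniqueness.

\emph{Step 1: reduction to positive data.} Fix $T$ and $p$. For $\tau>0$, Lemma~\ref{lem:lift} gives $f^0_\alpha=(f^0_\alpha+\tau)-\tau$ a signed lift with total variation at most $1+2\tau$ and with $\int R^pd|\mu^0_\alpha|<\infty$. The Picard iterates of \eqref{eq:lifted} are dominated by those with data $|\mu^0_\alpha|$. The masses of the latter are bounded by the solution of $\dot\varrho=(\max\nu_\alpha)\varrho(\varrho-1)$ with $\varrho(0)=1+2\tau$, hence by $2$ on $[0,T]$ if $\tau$ is small. Since $R^p$ is convex and $R\circ M_tM_s^{-1}\le C_TR$, their moments $\int R^p$ obey a linear Gronwall inequality. So $f_\alpha$ is bounded in $C^{p-1}$ on $[0,T]$. As $p$ and $T$ are arbitrary, $f_\alpha$ is continuous in time with values in every $C^n$.

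Let $f,g$ be smooth probability densities. Then $Q(f,g)$ is positive if $f(\infty)g(\infty)>0$, and also if $g$ is positive. At finite $v$ this is clear from the convolution formula, because in the first case both densities are positive for all large $|v|$. At $\infty$ it follows from \eqref{eq:ZQ}. Some class $\beta_0$ in the root has $f_{\beta_0}(\infty,t)>0$ for $t$ near $t_0$, and $a_{\beta_0\beta_0}>0$. By \eqref{eq:duh}, $f_{\beta_0}(t)$ is positive for all $t>t_0$. Following the arcs backwards, so is every $f_\alpha(t)$. After restarting, we may assume that the data are positive. We choose lifts with $\int R^2d\mu_\alpha^0<\infty$. The $\mu_\alpha(t)$ are then probability measures, and this moment is locally bounded in time.

\emph{Step 2: the H-theorem.} For $\zeta\in\HH$, let $H_\alpha(t,\zeta)=\int\varphi(z,M_t\zeta)\,\mu_\alpha(t,dz)$. Since $\varphi$ is invariant under isometries, \eqref{eq:lifted} shows that $H_\alpha$ is absolutely continuous in $t$, with
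\begin{equation}\label{eq:H}
\partial_tH_\alpha=\kappa\sum_\beta a_{\alpha\beta}(H_\beta-H_\alpha)-\sum_\beta a_{\alpha\beta}\iint\mathcal D_{M_t\zeta}(z,z_*)\,\mu_\alpha(dz)\mu_\beta(dz_*).
\end{equation}
Let $\mathcal R$ be the set of classes which can be reached from $\beta_0$. It is closed and irreducible for the Markov chain with rates $a_{\alpha\beta}$. Let $\varpi>0$ be the invariant law on $\mathcal R$, and put
\[
H(t,\zeta)=\sum_{\alpha\in\mathcal R}\varpi_\alpha H_\alpha(t,\zeta),\qquad\mathcal H(t)=\min_{\zeta\in\HH}H(t,\zeta).
\]
The minimum is attained at some $\zeta_t$, since $H(t,\cdot)$ is continuous and has compact sublevel sets. The first sum in \eqref{eq:H} cancels in $\partial_tH$, so $H(\cdot,\zeta)$ and $\mathcal H$ are nonincreasing.

Fix $s\le t$ and let $L=1+2\mathcal H(0)/\min\varpi$. As $H(t,\zeta_s)\le\mathcal H(0)$, the ball $\mathcal B=\{\varphi(\cdot,M_t\zeta_s)\le L\}$ has mass at least $1/2$ for each $\mu_\alpha(t)$ with $\alpha\in\mathcal R$. For classes in $\mathcal R$, define
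\[
\Phi_{\alpha\beta}=\int_\HH\int_{\mathcal B}\varphi(z,z_*)\,\mu_\beta(t,dz_*)\,\mu_\alpha(t,dz).
\]
Integrating \eqref{eq:tri} with $z',z''\in\mathcal B$ gives $\Phi_{\alpha\beta'}\le C(\Phi_{\alpha\beta}+\Phi_{\beta\beta'})$. We use this along paths to $\beta_0$, and then Lemma~\ref{lem:diss}, to obtain for almost every $t\ge s$
\[
\tfrac12\mathcal H(t)\le\sum_{\alpha\in\mathcal R}\varpi_\alpha\Phi_{\alpha\beta_0}\le C\sum_{\alpha,\beta\in\mathcal R}\varpi_\alpha a_{\alpha\beta}\Phi_{\alpha\beta}\le-C'\,\partial_tH(t,\zeta_s).
\]
Integration over $[s,s+1]$ yields $(1+1/(2C'))\,\mathcal H(s+1)\le\mathcal H(s)$. Thus $\mathcal H$ decays exponentially.

\emph{Step 3: convergence.} For $t\ge s$, both $H(t,\zeta_s)$ and $H(t,\zeta_t)$ are at most $\mathcal H(s)$. Since $d^2\le2\varphi$, the triangle inequality gives $d(\zeta_s,\zeta_t)^2\le8\mathcal H(s)$. Hence $\zeta_t$ converges exponentially to some $\zeta_\infty\in\HH$. By \eqref{eq:tri}, $H_\alpha(t,\zeta_\infty)$ decays exponentially for $\alpha\in\mathcal R$. For the other classes, \eqref{eq:H} gives $\partial_tH_\alpha\le\kappa\sum_\beta a_{\alpha\beta}(H_\beta-H_\alpha)$. The chain enters $\mathcal R$ from every class, so the same decay follows by comparison, possibly at a smaller rate.

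Set $z(t)=M_t\zeta_\infty$. Harnack's inequality and the shape of hyperbolic balls give
\[
\max\Big\{\Big\|\frac{P_z}{P_\zeta}-1\Big\|_\infty,\ \frac{|z-\zeta|}{\im\zeta}\Big\}\le e^{d(z,\zeta)}-1\le3\sqrt{\varphi(z,\zeta)} .
\]
Taking $\zeta=z(t)$ and integrating against $\mu_\alpha(t)$ proves \eqref{eq:conv}. No constant in Steps 2 and 3 depends on $I$.

Finally, a graph without a root contains two disjoint nonempty sets of regions from which no arc leaves. Start them from $P_\zeta$ and $P_{\zeta'}$, with $\zeta\ne\zeta'$. They follow $P_{M_t\zeta}$ and $P_{M_t\zeta'}$, and $d(M_t\zeta,M_t\zeta')$ is constant. This excludes \eqref{eq:conv}.
\end{proof}

For a constant input $I>\gamma^2/4$, every solution of \eqref{eq:ric} is periodic or constant. Theorem~\ref{th:H} then separates two meanings of synchronization. The regions synchronize completely, in mean potential and in firing rate. The individual neurons do not, whatever the interaction rates, because the limiting Lorentzian stays in a compact subset of $\HH$.

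\section{Macroscopic equations for the network}\label{sec:macro}
We return to the general model of Assumption~\ref{as}. Interactions inside a region are now frequent, and the inputs include chemical synapses:
\begin{equation}\label{eq:scal}
B_{ii}=\frac1\eps,\qquad I_i(t)=I_i^{\rm ext}(t)+\sum_jJ_{ij}r_j(t),\qquad r_j=\frac1\pi\sum_cg_j(c)f_{jc}(\infty).
\end{equation}
The $I_i^{\rm ext}$ are continuous, the $J_{ij}$ are real, and nothing but $B_{ii}$ depends on $\eps$. Solutions are required to be continuous in time with values in $C(\T)$, so that the $r_j$ are continuous.

Let $\omega_i$ be the invariant law of the Markov chain on the degrees with rates $G(c,c_*)g_i(c_*)$, and let $\Gamma_{ij}=\sum_{c,c_*}\omega_i(c)G(c,c_*)g_j(c_*)$. The macroscopic unknowns are $z_i=V_i+\ii\pi r_i\in\HH$ and the probabilities $\rho_{icw}$ of the recovery states. They solve
\begin{equation}\label{eq:euler}
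\left\{
\begin{aligned}
\dot z_i={}&z_i^2+\sum_{c,w}\omega_i(c)\rho_{icw}\big(\tilde b_{icw}(z_i)-\gamma_{icw}z_i\big)+I_i^{\rm ext}+\frac1\pi\sum_jJ_{ij}\im z_j+\ii\Delta\\
&+\kappa\sum_{j\ne i}B_{ij}\Gamma_{ij}(z_j-z_i),\\
\dot\rho_{icw}={}&\sum_{w'}\big(\tilde q_{w'w}(z_i)\rho_{icw'}-\tilde q_{ww'}(z_i)\rho_{icw}\big).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{th:hydro}
Let the data $f^0_{icw}$ be smooth and positive. Suppose that the solution of \eqref{eq:euler} with
\[
z_i(0)=\sum_c\omega_i(c)Z(f^0_{ic}),\qquad\rho_{icw}(0)=\av{f^0_{icw}}
\]
exists on $[0,T]$, with $z_i\in\HH$. Then there are $\eps_0,\lambda,C>0$ such that, for $\eps\le\eps_0$, problem \eqref{eq:kin}, \eqref{eq:scal} has a unique solution on $[0,T]$, and
\begin{equation}\label{eq:rate}
|Z(f_{ic}(t))-z_i(t)|\le C\big(\eps+e^{-\lambda t/\eps}\big),\qquad|\av{f_{icw}(t)}-\rho_{icw}(t)|\le C\eps .
\end{equation}
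Moreover, for every $n$ and every $\sigma\in(0,1)$,
\begin{equation}\label{eq:rate2}
\|f_{icw}(t)-\rho_{icw}(t)P_{z_i(t)}\|_{C^n(\T)}\le C_{n,\sigma}\big(\eps+e^{-\lambda t/\eps}\big)^\sigma .
\end{equation}
\end{theorem}

The data need not be close to Lorentzians. If $J$ is diagonal, every $T$ is admissible. Indeed, the Laplacian term does not increase $\max_iR(z_i)$, by convexity, and each of the other terms contributes at most $CR(z_i)$ to the derivative of $R(z_i)$ on bounded intervals.

\begin{proof}
We take $\eps\le1$ and write $\eta(t)=\eps+e^{-\lambda t/\eps}$. Constants do not depend on $\eps$ unless indicated, and $\lambda$ will be decreased finitely many times.

\emph{Step 1: a truncated problem.} Put $r_*=1+\max_{i,t}|z_i(t)|+2\max_\alpha|Z(f^0_\alpha)|$, and replace $r_j$ by $\min\{r_j,r_*\}$ in the inputs. These are then bounded by some $I_*$. Let $f,f'$ be the solutions for two prescribed continuous inputs $I,I'$ bounded by $I_*$. They are bounded in $C^1$ by Proposition~\ref{prop:reg}, and $Q$ and $K$ are bounded on $L^\infty$. Thus $f-f'$ solves a transport equation whose source is at most $C_\eps(\|f-f'\|_\infty+|I-I'|)$. Gronwall's lemma gives $\|f(t)-f'(t)\|_\infty\le C_\eps\int_0^t|I-I'|\,ds$. The truncated feedback therefore has a unique continuous fixed point on $[0,T]$. By Proposition~\ref{prop:reg}, the corresponding solution is bounded in every $C^n$, uniformly in $\eps$. We work with this solution.

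\emph{Step 2: relaxation inside a region.} Fix $i$ and omit it from the notation. With $k_{cc_*}=G(c,c_*)g_i(c_*)$ and $k_c=\sum_{c_*}k_{cc_*}$, the equation reads
\[
\partial_tf_{cw}=\frac1\eps\sum_{c_*}k_{cc_*}\big(Q(f_{cw},f_{c_*})-f_{cw}\big)+E_{cw}.
\]
By Step 1 and Lemma~\ref{lem:calc}, $E_{cw}$ is uniformly bounded in every $C^n$. The sum $E_c=\sum_wE_{cw}$ has mean zero. Set $Z_c=Z(f_c)\in\HH$, $z^\eps=\sum_c\omega(c)Z_c$ and $\rho^\eps_{cw}=\av{f_{cw}}$. By \eqref{eq:ZQ},
\begin{equation}\label{eq:mom}
\dot Z_c=\frac\kappa\eps\sum_{c_*}k_{cc_*}(Z_{c_*}-Z_c)+Z(E_c),\qquad\dot z^\eps=\sum_c\omega(c)Z(E_c),\qquad\dot\rho^\eps_{cw}=\av{E_{cw}} .
\end{equation}
The semigroup of the chain with rates $k_{cc_*}$ is a contraction in the maximum norm and converges exponentially to $\omega$. Hence
\begin{equation}\label{eq:Zc}
|Z_c-z^\eps|\le C\eta\qquad\text{and}\qquad|Z_c-z^\eps|\le2\max_\alpha|Z(f_\alpha^0)|+C\eps .
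\end{equation}

Let $D_c(\xi)=\hat f_c(\xi)-e^{\ii\xi Z_c}$ and $\ell(t)=\max_c\sup_{\xi>0}\xi^{-2}|D_c(\xi)|$. The function $\ell$ is bounded, by \eqref{eq:taylor}. From \eqref{eq:mom} we get
\[
\partial_tD_c=\frac1\eps\sum_{c_*}k_{cc_*}\Big[\hat f_c(\kb\xi)\hat f_{c_*}(\kappa\xi)-e^{\ii\xi(\kb Z_c+\kappa Z_{c_*})}\Big]-\frac{k_c}\eps D_c+F_c,
\]
where
\[
F_c=\frac1\eps\sum_{c_*}k_{cc_*}\Big[e^{\ii\xi(\kb Z_c+\kappa Z_{c_*})}-e^{\ii\xi Z_c}-\ii\xi\kappa(Z_{c_*}-Z_c)e^{\ii\xi Z_c}\Big]+\hat E_c(\xi)-\ii\xi Z(E_c)e^{\ii\xi Z_c}.
\]
All the exponentials and the $\hat f_c$ have modulus at most one. The bracket in the equation for $D_c$ is therefore at most $\vartheta\ell\xi^2$ in modulus, with $\vartheta=\kb^2+\kappa^2<1$. Taylor's formula, \eqref{eq:Zc} and \eqref{eq:taylor} give $|F_c|\le C\xi^2(\eta^2/\eps+1)\le C\xi^2\eta/\eps$. Consequently
\[
\frac{|D_c(\xi,t)|}{\xi^2}\le Ce^{-k_ct/\eps}+\frac1\eps\int_0^te^{-k_c(t-s)/\eps}\big(\vartheta k_c\,\ell(s)+C\eta(s)\big)\,ds .
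\]
Choose $\lambda<(1-\vartheta)\min_ck_c$. Since $\eps^{-1}\int_0^te^{-k_c(t-s)/\eps}\eta(s)\,ds\le\eta(t)/(k_c-\lambda)$, the finite number $\ell_*=\sup_{[0,T]}\ell/\eta$ satisfies $\ell_*\le C+\ell_*\max_c\vartheta k_c/(k_c-\lambda)$. The last maximum is less than one, so $\ell_*\le C$.

Next, $D_{cw}=\hat f_{cw}-\rho^\eps_{cw}\hat f_c$ solves
\[
\partial_tD_{cw}=\frac1\eps\sum_{c_*}k_{cc_*}D_{cw}(\kb\xi)\hat f_{c_*}(\kappa\xi)-\frac{k_c}\eps D_{cw}+\Big(\hat E_{cw}-\av{E_{cw}}\hat f_c-\rho^\eps_{cw}\hat E_c\Big).
\]
By \eqref{eq:taylor}, both $D_{cw}$ and the last bracket are $O(\xi)$. The same argument applies, with the weight $\xi$ in place of $\xi^2$ and with $\vartheta=\kb$. We have proved
\begin{equation}\label{eq:D}
|D_c(\xi)|\le C\eta\,\xi^2,\qquad|D_{cw}(\xi)|\le C\eta\,\xi .
\end{equation}

\emph{Step 3: local equilibrium.} The function $\psi=f_{cw}-\rho^\eps_{cw}P_{z^\eps}$ is real and has mean zero. By \eqref{eq:Zc} and \eqref{eq:D}, $|\hat\psi(\xi)|\le C\eta(\xi+\xi^2)$. For an integer $l\ge1$, the function $e^{\ii l\theta}-(-1)^l$ is a polynomial in $(1-\ii v)^{-1}$ without constant term. It can thus be written as $\int_0^\infty\chi_l(\xi)e^{\ii\xi v}d\xi$. As a function of $v$, its norm in $H^3(\RR)$ is at most $Cl^3$. Plancherel's identity and the Cauchy--Schwarz inequality give $\int_0^\infty|\chi_l|(1+\xi^2)\,d\xi\le Cl^3$. The Fourier coefficients of $\psi$ on the circle then satisfy
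\begin{equation}\label{eq:coef}
|\av{e^{\ii l\theta}\psi}|=\Big|\int_0^\infty\chi_l\,\hat\psi\,d\xi\Big|\le C\eta\,l^3 .
\end{equation}
It follows that $\av{bf_{cw}}=\rho^\eps_{cw}\tilde b(z^\eps)+O(\eta)$ for every fixed smooth $b$. Letting $\xi\to0$ in \eqref{eq:D} and using \eqref{eq:Zc}, we also obtain
\[
-\hat f_c''(0)=(z^\eps)^2+O(\eta),\qquad Z(f_{cw})=\rho^\eps_{cw}z^\eps+O(\eta).
\]

\emph{Step 4: closure.} We restore the index $i$. By \eqref{eq:ZQ}, \eqref{eq:ZA} and \eqref{eq:mom},
\begin{align*}
\dot z_i^\eps={}&\sum_c\omega_i(c)\Big[-\hat f_{ic}''(0)+\sum_w\big(\av{b_{icw}f_{icw}}-\gamma_{icw}Z(f_{icw})\big)\Big]+I_i+\ii\Delta\\
&+\kappa\sum_{j\ne i}B_{ij}\sum_{c,c_*}\omega_i(c)G(c,c_*)g_j(c_*)\big(Z(f_{jc_*})-Z(f_{ic})\big),\\
\dot\rho^\eps_{icw}={}&\sum_{w'}\big(\av{q_{w'w}f_{icw'}}-\av{q_{ww'}f_{icw}}\big).
\end{align*}
By Step 3 and \eqref{eq:Zc}, $(z^\eps,\rho^\eps)$ solves \eqref{eq:euler} with truncated feedback, up to an error $O(\eta)$. The given solution $(z,\rho)$ solves this truncated system exactly, with the same initial data. The vector field is Lipschitz when the $z_i$ range over a compact neighborhood in $\HH$ of the given trajectories, and $\int_0^T\eta\,dt\le C\eps$. Gronwall's lemma gives $|z^\eps-z|+|\rho^\eps-\rho|\le C\eps$ until $z^\eps$ leaves this neighborhood, hence on $[0,T]$ for small $\eps$. With \eqref{eq:Zc}, this proves \eqref{eq:rate}.

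The function $\psi$ of Step 3 is now uniformly bounded in every $C^k$, so its $l$-th coefficient is $O(l^{-k})$. Together with \eqref{eq:coef}, this bounds the coefficient by $C\eta^\sigma l^{3\sigma-k(1-\sigma)}$. Taking $k$ large gives $\|\psi\|_{C^n}\le C\eta^\sigma$, and \eqref{eq:rate2} follows.

Finally, the second bound in \eqref{eq:Zc} shows that $r_j<r_*$ on $[0,T]$ for small $\eps$. The truncation is thus never active. Any other solution agrees with ours until one of its firing rates reaches $r_*$, and therefore on all of $[0,T]$.
\end{proof}

\subsection{Examples}
\noindent\textbf{Example 1.} Take one region of QIF neurons, $\dot v=v^2+b_c+I$, with a symmetric kernel and constant currents $b_c$ having any finite distribution. Then $\omega=g$, and \eqref{eq:euler} is exactly \eqref{eq:MPR} with input $I^{\rm ext}+\sum_cg(c)b_c$. The shape of the heterogeneity and the law of $X$ leave no trace in the limit.

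\medskip
\noindent\textbf{Example 2.} For a spiking counterpart of the system in \cite{CGT}, take $G=1$ and $\dot v=v^2+\gamma(\bar v-v)-w+I_i$. Let $w$ be the open fraction of finitely many channels, each opening at rate $q_+(v)$ and closing at rate $q_-(v)$, both smooth and positive. With $W_i$ the mean of $w$ in region $i$, system \eqref{eq:euler} gives
\[
\left\{
\begin{aligned}
\dot V_i&=V_i^2-\pi^2r_i^2+\gamma(\bar v-V_i)-W_i+I_i^{\rm ext}+\sum_jJ_{ij}r_j+\kappa\sum_{j\ne i}B_{ij}(V_j-V_i),\\
\dot r_i&=\frac\Delta\pi+(2V_i-\gamma)r_i+\kappa\sum_{j\ne i}B_{ij}(r_j-r_i),\\
\dot W_i&=(1-W_i)\,\tilde q_+(V_i+\ii\pi r_i)-W_i\,\tilde q_-(V_i+\ii\pi r_i).
\end{aligned}\right.
\]
Placing all potentials of a region at their mean would miss the term $-\pi^2r_i^2$, which survives infinitely frequent interactions. The graph Laplacian acts on the firing rates as well as on the potentials.

\medskip
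\noindent\textbf{Example 3.} For the kernel $G(c,c_*)=c_*$ of \cite{BCG}, with positive degrees of mean $\bar c_i$ in region $i$, we find $\omega_i(c)=c\,g_i(c)/\bar c_i$ and $\Gamma_{ij}=\bar c_j$. Each neuron contributes to the dynamics of its region in proportion to its degree.

\section{Discussion}\label{sec:disc}
For spiking neurons, the binary exchange of potential has the structure familiar from rarefied gases. There is a family of local equilibria, parametrized by collision invariants. An H-theorem holds for identical QIF neurons, and frequent interactions produce a closed Euler system for a much wider class of neurons. Within the model of Section~\ref{sec:model}, this answers the closure question of \cite{CGT} for a nonlinear rule and a general kernel. It also supplies a mechanism for the Lorentzian ansatz of \cite{MPR} in which the heavy tail is produced by the spikes.

The binary nature of the exchange matters. With Vlasov-type gap junctions of conductance $g$, the firing rate equation acquires a damping term $-gr$ \cite{PDRDM}. No such term appears here, because the part of the tail lost by spiking neurons is gained by the neurons that meet them.

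Several restrictions should be kept in mind. The spike threshold is infinite before $\eps$ tends to zero, and we make no claim about a fixed finite threshold, which removes the tail. The value $\kappa=1$, used in the coupling term of \cite{CGT}, is excluded, since the exchange then has no contracting effect. The recovery variable has finitely many states, so a deterministic equation for $w$ is not covered. Theorem~\ref{th:hydro} holds on bounded time intervals, and both theorems start from the kinetic equation with smooth data. Their counterparts for finitely many neurons remain to be studied.

\end{document}
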